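# Validation on Separate Data from a Stationary Ergodic System – Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Keywords.** System Identification, Model Validation, Non-linear Systems, Ergodic Processes, Prediction Theory.

## Abstract

A model is fitted by an arbitrary method to one part of a data record, and its prediction error is measured on a later part. We determine when this measurement is asymptotically correct, for stationary ergodic data with a bounded output and for arbitrary bounded predictors based on a fixed regressor. It is correct for all methods and all splits if and only if the joint law of the regressor and the remote past is asymptotically absolutely continuous with respect to the product of their laws. No mixing is needed, and subexponentially many model structures can then be compared.

For the usual split into two halves we find the exact condition in two cases. For Markov data and a regressor with finite memory it is the same condition. For a non-linear FIR system whose input is Gaussian with a spectral density, the absolute reflection coefficients of the input must tend to zero on average.

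## 1 Introduction

Among the criteria for choosing a model structure [1, 2], the use of separate validation data has a particular appeal: it does not need to know how the models were obtained. With independent observations, the validation error is an average of independent terms, however rich the structure is and however its parameters were tuned. In system identification, however, both data sequences are usually cut from one record.

Suppose models are fitted to the input/output observations

$$Z_l=(z_1,\dots,z_l),\qquad z_t=(u_t,y_t),$$

that the next $k$ samples are discarded, and that the following $m$ are used for validation. Johansen and Weyer [3] proved that choosing the model with the smallest validation error is asymptotically optimal. They assume exponentially forgetting data [4], smooth predictors, and a finite $\epsilon$-net for the entire model set. Under these assumptions the error on the estimation data is already uniformly consistent, so their result does not show what the separation achieves. They also leave open how the record should be split.

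We ask for which systems validation can be trusted when nothing is assumed about the complexity or smoothness of the models. Throughout, the data are stationary and ergodic, the output and the predictions are bounded, and the predictors are functions of a fixed regressor. There are three results.

1. A single number $\sigma\in[0,1]$ decides the question. It is the limiting mass of the singular part of the joint law of the regressor and the remote past. The validation errors of $e^{o(m)}$ arbitrary models are asymptotically correct to within $\sigma$. If $\sigma>0$ and the estimation sequence is long enough, some estimate has a bias of at least $\sigma/5$, whatever $k$ and $m$ are (Theorem 1).
2. For non-linear FIR systems with a Gaussian input that has a spectral density, the reflection coefficients $\kappa_j$ of the input decide which splits work. All splits work if and only if $\sum\kappa_j^2<\infty$. The equal split works if and only if $n^{-1}\sum_{j\le n}|\kappa_j|\to0$. Splits with $m/l\to\infty$ always work (Theorem 2).
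3. Consider a set of continuous static predictors on a compact input range. Validation works for all exponentially forgetting data only if the error on the estimation data is itself uniformly consistent (Theorem 3). A restriction on the whole model set, as in [3], is therefore unavoidable for such data.

The guarantees known to us that allow arbitrary fitted models assume absolute regularity ($\beta$-mixing) or a related quantitative bound on the dependence. See [5, 6] for the blocking technique, [7, 8] for validation, and [9] for prediction intervals. For general ergodic data there are uniform laws of large numbers over restricted classes [10, 11], while no regression estimate is universally consistent [12]. We know of no earlier necessary and sufficient condition on the data.

Three ideas are borrowed. Combining martingale differences with an ergodic theorem for conditional densities is due to Györfi [13], who used it in density estimation. The trace comparison in Lemma 4 follows Simon [14]. The averaging of leverages in Lemma 5 comes from Cohen et al. [15].

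Section 2 contains the assumptions and three lemmas. The general criterion is proved in Section 3. Sections 4 and 5 treat Gaussian inputs and exponentially forgetting data, and Section 6 concludes.

## 2 Assumptions and Preliminary Results

**Assumption D.** The sequence $(z_t)_{t\in\mathbb Z}$ is stationary and ergodic, $u_t$ is a real vector, and $y_t\in[0,1]$. □

Write $X_t=(z_t,z_{t-1},\dots)$ for the past at time $t$, and $P_X$ for its law.

**Assumption M.** The regressor $\varphi_t\in R^d$ is a fixed Borel function of $X_{t-1}$. A model is a Borel function $f:R^d\to[0,1]$, and it predicts $y_t$ by $f(\varphi_t)$. □

Let $\mu$ be the law of $\varphi_t$. The regressor has *finite memory* if it depends only on $z_{t-1},\dots,z_{t-r}$ for some $r$.

An *estimate* $\hat f$ is a model that depends on $Z_l$, measurably in $(Z_l,\varphi)$. A *split* is a sequence $(k,m)=(k_l,m_l)$ with $k_l\ge0$ and $m_l\to\infty$. It is *balanced* if $k_l=o(l)$ and $m_l/l$ is bounded away from zero and infinity. The equal split of [3] has $m=l-k$. With $T=\{l+k+1,\dots,l+k+m\}$, define

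$$h_t(f)=(y_t-f(\varphi_t))^2,\qquad \overline V(f)=Eh_t(f),\qquad V'(f)=\frac1m\sum_{t\in T}h_t(f).$$

As usual, $\overline V(\hat f)$ means the function $\overline V$ evaluated at the fitted model. For estimates $\hat f_1,\dots,\hat f_{N_l}$, one for each model structure, put

$$\Delta_l=\max_{i\le N_l}\left|V'(\hat f_i)-\overline V(\hat f_i)\right|.$$

A split is *reliable* if $V'(\hat f)-\overline V(\hat f)\to0$ in probability for every sequence of estimates.

**Definition.** For $b\ge1$ let $Q_b$ be the joint law of $(X_0,\varphi_b)$, and put

$$\sigma_b=\max\{Q_b(D)\mid (P_X\otimes\mu)(D)=0\},\qquad \sigma=\lim_{b\to\infty}\sigma_b. \tag{1}$$

□

By the Lebesgue decomposition the maximum is attained at a set $D_b$, outside which $Q_b$ is absolutely continuous with respect to $P_X\otimes\mu$. The sequence $\sigma_b$ is non-increasing, because $X_{-b-1}$ is a function of $X_{-b}$. Informally, $\sigma$ is the probability that a distant regressor falls in a $\mu$-null set that can be named today.

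**Lemma 1.** *We have $\sigma=0$ in each of the following cases.*

1. *For some $b$, the conditional law of $\varphi_b$ given $X_0$ has a density with respect to a fixed sigma-finite measure.*
2. *The regressor has finite memory, and the conditional law of $z_1$ given $X_0$ has a density with respect to a fixed sigma-finite measure.*
3. *The regressor has finite memory, and the data are $\beta$-mixing, at any rate.*

*If $\mu$ has no atoms and every $\varphi_b$ has a discrete conditional law given $X_0$, then $\sigma=1$.*

*Proof.* In case 1, let $p(x,\varphi)$ be the density and $\bar p(\varphi)=Ep(X_0,\varphi)$. Then $p/\bar p$ is a density of $Q_b$ with respect to $P_X\otimes\mu$.

In case 2 the fixed measure may be taken to be a probability $\nu$. Given $X_0$, the vector $(z_1,\dots,z_r)$ has a density with respect to $\nu^{\otimes r}$. Hence case 1 applies with $b=r+1$.

In case 3, $\sigma_b$ is at most the total variation distance between $Q_b$ and $P_X\otimes\mu$, which tends to zero.

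For the last claim, let $D$ consist of the pairs $(x,\varphi)$ such that $\varphi$ is an atom of the conditional law given $x$. Its sections are countable, so it is a null set for $P_X\otimes\mu$, while $Q_b(D)=1$. □

Case 2 needs no decay of dependence. It includes a sinusoid with random phase and irrational frequency, observed in independent noise that has a density. Such data are neither mixing nor exponentially forgetting. Conversely, exponential forgetting is compatible with $\sigma=1$.

**Example.** Let $u_t$ be independent fair bits, $y_t=(y_{t-1}+u_{t-1})/2$ and $\varphi_t=z_{t-1}$. This is the process of Andrews [16]. It is exponentially forgetting, and $y_t$ is uniform on $[0,1]$.

Given $Z_l$, only finitely many regressor values can occur up to time $l+k+m$. Take a continuous model that is exact at these values and zero outside a small neighbourhood of them. It minimizes the estimation error and has validation error zero, for any split. Yet its expected error is close to $1/3$, against $1/12$ for the constant predictor $1/2$. □

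We use the ergodic theorem in the following form [17, Ch. 4]. If a stationary ergodic sequence in a separable Banach space has integrable norm, its averages converge in norm to the mean with probability one. By stationarity, averages over $T$ then converge in probability. If

$$l+k_l=O(m_l), \tag{2}$$

they converge with probability one, as is seen by subtracting two partial sums.

**Lemma 2.** *Fix $B$ and suppose $\log N_l=o(m_l)$. For each $l$, let a subset of $T$ be divided into at most $B$ classes. For each $i\le N_l$, let $\xi_t^i\in[-1,1]$ be martingale differences along each class. Then $\max_i|m^{-1}\sum_t\xi_t^i|\to0$ in probability, and with probability one under (2).*

*Proof.* Azuma's inequality, applied to each class, shows that the maximum exceeds $\epsilon$ with probability at most $2BN_l\exp(-\epsilon^2m/(2B^2))$. This tends to zero, and it is summable under (2). □

The next lemma shows that validation fails if a small set containing many validation regressors can be found from $Z_l$.

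**Lemma 3.** *Suppose an estimate $\hat g$ satisfies*

$$\int\hat g\,d\mu\le\eta\ \ \text{always},\qquad E\,\frac1m\sum_{t\in T}\hat g(\varphi_t)\ge s>0. \tag{3}$$

*Then there are an estimate $\hat f$, which is an affine function of $\hat g$, and a constant model $c$ such that*

$$E[\overline V(\hat f)-V'(\hat f)]\ge\frac s4-\eta,\qquad \overline V(\hat f)\ge\overline V(c)+\frac{s^2}{16}-\eta,\qquad P\big(V'(\hat f)<V'(c)\big)\ge\frac s8 .$$

*Proof.* For $a\in\{0,1\}$ let $\hat f_a=a+(\frac12-a)\hat g$. Expanding the squares gives

$$\sum_{a=0,1}\big(h_t(\hat f_a)-h_t(a)\big)=-\hat g(\varphi_t)+\tfrac12\hat g(\varphi_t)^2\le-\tfrac12\hat g(\varphi_t).$$

Hence for one value of $a$, the estimate $\hat f=\hat f_a$ satisfies

$$EV'(\hat f)\le\overline V(a)-s/4. \tag{4}$$

Since $|h_t(f)-h_t(f')|\le2|f-f'|(\varphi_t)$, we also have $|\overline V(\hat f)-\overline V(a)|\le\eta$. This proves the first inequality.

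By (4), $|Ey_t-a|=E|y_t-a|\ge\overline V(a)\ge s/4$. The constant $Ey_t$ therefore improves on $a$ by at least $s^2/16$. Choose a constant $c$ with $\overline V(c)=\overline V(a)-s^2/16$, which gives the second inequality. Finally, $V'(c)-V'(\hat f)$ is at most one and has mean at least $s/4-s^2/16\ge s/8$. This gives the third. □

## 3 Structure Identification in Arbitrary Model Sets

**Theorem 1.** *Suppose D and M hold.*

*(a) For every split and all estimates $\hat f_1,\dots,\hat f_{N_l}$ with $\log N_l=o(m_l)$,*

$$\max(\Delta_l-\sigma,\,0)\to0$$

*in probability, and with probability one under (2).*

*(b) Suppose $\sigma>0$, and let $k\ge0$ and $m\ge1$ be arbitrary. There is an $l_0$ with the following property. For every $l\ge l_0$ there are an estimate $\hat f$, with values in a finite set of Lipschitz functions, and a constant model $c$ such that*

$$E[\overline V(\hat f)-V'(\hat f)]\ge\frac\sigma5,\qquad \overline V(\hat f)\ge\overline V(c)+\frac{\sigma^2}{20},\qquad P\big(V'(\hat f)<V'(c)\big)\ge\frac\sigma{10}.$$

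*(c) If the data are Markov of finite order and the regressor has finite memory, then $l_0$ can be chosen independently of $k$ and $m$.*

*Proof of (a).* All limits below hold in probability, and with probability one under (2). Fix $b$. Let $\chi_t=1$ if $(X_{t-b},\varphi_t)\notin D_b$, and $\chi_t=0$ otherwise. Then $E\chi_t=1-\sigma_b$. Put $W(f)=E[\chi_th_t(f)]$. We first show that

$$\max_{i\le N_l}\Big|\frac1m\sum_{t\in T}\chi_th_t(\hat f_i)-W(\hat f_i)\Big|\to0. \tag{5}$$

For $j=0,1,2$, the measure $A\mapsto E[\chi_t\,y_t^j\,1_A(X_{t-b},\varphi_t)]$ is dominated by the absolutely continuous part of $Q_b$. It therefore has a density $p_j(x,\varphi)$ with respect to $P_X\otimes\mu$. Write $p_{j,t}=p_j(X_{t-b},\cdot)$. For $t\ge l+b$ every estimate is a function of $X_{t-b}$, so

$$E[\chi_th_t(\hat f)\mid X_{t-b}]=\int\big(p_{2,t}-2\hat fp_{1,t}+\hat f^2p_{0,t}\big)\,d\mu. \tag{6}$$

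Replacing each $p_{j,t}$ by its mean turns the right-hand side into $W(\hat f)$. The sequences $(p_{j,t})_t$ are stationary and ergodic in $L^1(\mu)$, with integrable norm. Hence

$$R_l=\sum_{j=0}^2\Big\|\frac1m\sum_{t\in T}p_{j,t}-Ep_{j,0}\Big\|_{L^1(\mu)}\to0.$$

The average over $T$ of the right-hand side of (6) is thus within $2R_l$ of $W(\hat f)$, simultaneously for all estimates.

For $t\ge l+b$, the variable $\chi_th_t(\hat f_i)$ is a function of $X_t$. Subtracting (6) from it gives martingale differences along each residue class modulo $b$. Lemma 2 applies to these, and at most $b$ points of $T$ have been left out. This proves (5).

The remaining terms satisfy

$$0\le\frac1m\sum_{t\in T}(1-\chi_t)h_t(\hat f_i)\le\frac1m\sum_{t\in T}(1-\chi_t)\to\sigma_b,\qquad 0\le\overline V(\hat f_i)-W(\hat f_i)\le\sigma_b.$$

Together with (5) this gives $\Delta_l\le\sigma_b+o(1)$. Now let $b\to\infty$.

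*Proof of (b).* By stationarity we may let the estimation data end at time $0$. Put

$$Q=\frac1m\sum_{b=k+1}^{k+m}Q_b,\qquad D=\bigcup_{b=k+1}^{k+m}D_b.$$

Then $(P_X\otimes\mu)(D)=0$ and $Q(D)\ge\sigma$.

Consider functions $g(x,\varphi)=\sum_i1_{A_i}(x)g_i(\varphi)$. Here the $A_i$ form a finite partition that depends on finitely many coordinates of $x$, and the $g_i$ are bounded and Lipschitz. Such functions are dense in $L^1(Q+P_X\otimes\mu)$. Given $0<\eta<\sigma$, choose one within $\eta^2/2$ of $1_D$ and truncate it to $[0,1]$. It involves only the last $l_0$ observations, for some $l_0$.

Let $\hat g=g(X_0,\cdot)$ if the $\mu$-integral of this function is at most $\eta$, and $\hat g=0$ otherwise. By Markov's inequality the second case has probability at most $\eta/2$. Hence (3) holds with $s=\sigma-\eta$. Lemma 3 gives the result when $\eta$ is small.

*Proof of (c).* Let $l_0$ be the larger of the Markov order and the memory, and put $X'=(z_0,\dots,z_{1-l_0})$. Given $X'$, the variables $X_0$ and $\varphi_b$ are independent. Thus the conditional law of $X_0$ given $(X',\varphi)$ is the same under $Q_b$ as under $P_X\otimes\mu$. The Lebesgue decomposition for $(X',\varphi_b)$ therefore gives the one for $(X_0,\varphi_b)$. Consequently $D_b$, and then $g$, can be chosen to depend on the past only through $X'$. □

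The constant in part (a) cannot be reduced. If $y_t\equiv0$, the estimate $1-\hat g$ has $\overline V\ge1-2\eta$ and $EV'\le1-\sigma+\eta$.

**Corollary 1.** *Under D and M the following are equivalent.*

1. *$\sigma=0$.*
2. *Every split is reliable.*
3. *For every split and every two sequences of estimates, the estimate preferred by validation has an expected error that exceeds the smaller of the two by $o(1)$ in probability.*

*For Markov data of finite order and a regressor with finite memory, the equivalence also holds with "every split" replaced by any one given split.*

*Proof.* The preferred estimate is within $2\Delta_l$ of the best, so Theorem 1(a) shows that 1 implies 2 and 3. If $\sigma>0$, take $k=0$ and let $m_l\to\infty$ so slowly that $l\ge l_0(m_l)$ for large $l$. By part (b), both 2 and 3 fail. By part (c), they fail for every split in the Markov case. □

Thus, if all splits are reliable for one model, they are reliable for $e^{o(m)}$ models at once, as with independent data. No samples need to be discarded.

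We next return to the hierarchical procedure of [3]. Let the model set $\mathcal M$ be the union of structures $S_1,S_2,\dots$, and let $\hat f_i\in S_i$. Let $\hat M_l$ minimize $V'$ among $\hat f_1,\dots,\hat f_{N_l}$.

**Corollary 2.** *Suppose D, M and (2) hold, $\sigma=0$, $N_l\to\infty$ and $\log N_l=o(m_l)$. Suppose that, for each fixed $i$, $\overline V(\hat f_i)\to\inf_{S_i}\overline V$ with probability one. Then*

$$\overline V(\hat M_l)\to\inf_{f\in\mathcal M}\overline V(f)\quad\text{w.p. 1}.$$

*Proof.* For each $i$ and all large $l$ we have $\overline V(\hat M_l)\le\overline V(\hat f_i)+2\Delta_l$. □

The hypothesis concerns one structure at a time. It holds for least squares when the parameter set is compact and the predictor is continuous in the parameters. No $\epsilon$-net for $\mathcal M$ and no smoothness in the data are required.

## 4 The Split of the Data Sequence

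For data that are not Markov, some splits may be reliable and others not. We settle the main cases for Gaussian excitation.

**Assumption G.** The input is scalar, stationary and Gaussian, with mean zero, variance one, and spectral density $w$ with respect to $d\omega/2\pi$. The regressor is $\varphi_t=(u_{t-1},\dots,u_{t-d})$. The output is $y_t=F(\varphi_t,e_t)\in[0,1]$, where $F$ is Borel and $(e_t)$ is i.i.d. and independent of the input. □

Such data satisfy D, and $\Gamma=\operatorname{Cov}(\varphi_t)$ is positive definite.

We recall some facts from linear prediction [18]. Let $a_n(\lambda)=\prod_{i=1}^n(1-\zeta_i\lambda)$ be the optimal prediction error filter of order $n$, written in the delay variable $\lambda$. All $|\zeta_i|<1$. The reflection coefficients, or partial autocorrelations, $\kappa_n\in(-1,1)$ and the error variances $v_n$ satisfy

$$a_n(\lambda)=a_{n-1}(\lambda)-\kappa_n\lambda^na_{n-1}(1/\lambda),\qquad v_n=\prod_{j\le n}(1-\kappa_j^2). \tag{7}$$

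**Theorem 2.** *Suppose G and M hold.*

*(a) Every split is reliable if and only if $\sum_j\kappa_j^2<\infty$.*

*(b) Suppose*

$$\frac1n\sum_{j=1}^n|\kappa_j|\to0. \tag{8}$$

*Then $\Delta_l\to0$ with probability one, for every balanced split and all estimates with $\log N_l=o(l)$. If (8) fails, no balanced split is reliable.*

*(c) Every split with $m_l/l\to\infty$ is reliable.*

By Szegő's theorem, the condition in (a) means that $\log w$ is integrable. By Rakhmanov's theorem, $\kappa_n\to0$ when $w>0$ almost everywhere [18]. So if $w$ is proportional to $e^{-1/|\omega|}$, the equal split is reliable, although the infinite past determines the entire future input. For a band-limited input, the proof of Lemma 4 shows that (8) fails.

The proof needs two lemmas. Let $\mathcal G_l$ be the sigma-field generated by $u_{1-d},\dots,u_l$, and put

$$\rho_l=\frac1m\sum_{t\in T}E\big\|E[\varphi_t\mid\mathcal G_l]\big\|^2.$$

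**Lemma 4.** *We have $\rho_l\to0$ if $m_l/l\to\infty$, and also if the split is balanced and (8) holds.*

*Proof.* Put $n=l+d$, and shift time so that $\mathcal G_l$ corresponds to $I=\{0,\dots,n-1\}$. Identify $u_t$ isometrically with $e^{it\omega}\sqrt w$ in $L^2(d\omega/2\pi)$. Conditional expectation becomes the projection $\Pi$ onto the span of $\{u_t\mid t\in I\}$.

Let $\gamma_1,\dots,\gamma_n$ be an orthonormal basis of this span, and let $\nu_n$ be the probability measure with density $n^{-1}\sum_i|\gamma_i|^2$. For bounded $g$, Parseval's identity gives

$$\sum_{t\in\mathbb Z}\|\Pi(e^{it\omega}g)\|^2=n\int|g|^2d\nu_n. \tag{9}$$

Fix $0<\epsilon<1$. By Lusin's theorem there is a compact set $K$ on which $w$ is continuous, such that $g=\sqrt w\,1_K$ satisfies $\|\sqrt w-g\|\le\epsilon$. As $t$ runs through $T$, each component of $\varphi_t$ runs through $m$ different inputs, of which at most $d$ have their index in $I$. Therefore

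$$\rho_l\le\frac dm\Big(d+2m\epsilon^2+2\sum_{t\notin I}\|\Pi(e^{it\omega}g)\|^2\Big). \tag{10}$$

By (9) the last sum is at most $n\sup g^2$. This settles the case $m/l\to\infty$.

Now assume (8). We claim that $\nu_n$ converges weakly to the uniform distribution. Let $U$ be multiplication by $e^{i\omega}$, so that

$$n\int e^{ij\omega}d\nu_n=\operatorname{tr}(\Pi U^j\Pi).$$

For $j\ge1$, the contractions $\Pi U^j\Pi$ and $(\Pi U\Pi)^j$ agree on $u_0,\dots,u_{n-j-1}$. Their difference has rank at most $j$, so their traces differ by at most $2j$. In the basis $u_0,\dots,u_{n-1}$, the operator $\Pi U\Pi$ is the companion matrix of $\lambda^na_n(1/\lambda)$. Hence $\operatorname{tr}(\Pi U\Pi)^j=s_j$, where $s_j=\sum_i\zeta_i^j$.

The function $\log a_n(\lambda)=-\sum_js_j\lambda^j/j$ is analytic in the unit disc and vanishes at zero. By (7), its real part is at most $L_n=\sum_{i\le n}|\kappa_i|$. Carathéodory's coefficient inequality gives $|s_j|\le2jL_n$. Thus

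$$\Big|\int e^{ij\omega}d\nu_n\Big|\le\frac{2j(1+L_n)}n\to0,$$

which proves the claim. Since $\nu_n$ vanishes wherever $w$ does, it also shows that (8) fails if $w$ vanishes on an interval.

The function $g^2$ is bounded and upper semicontinuous, so $\limsup\int g^2d\nu_n\le\|g\|^2\le1$. Each of the $n$ terms of (9) with $t\in I$ is at least $(1-\epsilon)^2$. The sum in (10) is therefore at most $n(2\epsilon+o(1))$. As $n/m$ is bounded and $\epsilon$ is arbitrary, $\rho_l\to0$. □

The validation regressors may still almost determine one another. The next lemma divides them into a bounded number of classes within which this does not happen.

**Lemma 5.** *Suppose $\rho_l\to0$, and let $\epsilon>0$. There is a constant $B$ such that the following holds for all large $l$. One can delete at most $\epsilon m$ points from $T$ and divide the rest into at most $B$ classes, independently of the data, so that each remaining $\varphi_t$ has conditional covariance at least $\Gamma/4$, given $\mathcal G_l$ and the other regressors of its class.*

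*Proof.* Put $\eta=\epsilon/16$ and $\psi_t=\Gamma^{-1/2}\varphi_t$. The matrix spectral density $\Psi$ of $(\psi_t)$ has mean equal to the identity $\mathrm I$. The subsampled sequence $(\psi_{bt})$ has density

$$\Psi_b(\omega)=\frac1b\sum_{j=0}^{b-1}\Psi\Big(\frac{\omega+2\pi j}b\Big).$$

This averaging is a contraction in $L^1$, and for large $b$ it maps a given trigonometric polynomial to its mean. Hence $\Psi_b\to\mathrm I$ in $L^1$. Fix $b$ so that the trace of the positive part of $\mathrm I-\Psi_b$ has mean at most $\eta$.

Let $C$ be a residue class of $T$ modulo $b$, and stack the vectors $\psi_t$, $t\in C$. Their covariance is block Toeplitz with symbol $\Psi_b$. It is therefore at least $\mathrm I-A_1$, where $A_1\ge0$ and $\operatorname{tr}A_1\le\eta|C|$. Conditioning on $\mathcal G_l$ subtracts a matrix $A_2\ge0$ with

$$\operatorname{tr}A_2\le\|\Gamma^{-1}\|\,m\rho_l\le\eta|C|$$

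for large $l$. By the min-max principle, the conditional covariance $\Sigma$ has at most $4\eta|C|$ eigenvalues below $1/2$. Let $\mathcal L$ be the span of the corresponding eigenvectors. Then, for all vectors $a$,

$$\dim\mathcal L\le4\eta|C|,\qquad a^\top\Sigma a\ge\tfrac12\operatorname{dist}(a,\mathcal L)^2. \tag{11}$$

For $J\subset C$, let $\mathcal L_J$ be the image of $\mathcal L$ under restriction to the blocks in $J$. For $t\in J$, let $\tau(t,J)$ be the trace of the $t$-th diagonal block of the orthogonal projection onto $\mathcal L_J$. Then

$$\sum_{t\in J}\tau(t,J)=\dim\mathcal L_J\le4\eta|C|. \tag{12}$$

Let $v\in R^d$ be a unit vector. The variance of $v^\top\psi_t$, given $\mathcal G_l$ and $\{\psi_s\mid s\in C\setminus J\}$, is a minimum of $a^\top\Sigma a$. The minimum is over the vectors $a$ that equal $v$ in block $t$ and zero in the other blocks of $J$. Restriction to $J$ does not increase distances. By (11), this variance is therefore at least

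$$\tfrac12\big(1-\tau(t,J)\big). \tag{13}$$

Colour the points of $C$ by independent fair coins. Let $J_t$ consist of $t$ and the points of the opposite colour. Then $J_t$ is distributed as a uniformly random subset $J$ of $C$, conditioned to contain $t$. By (12),

$$E\sum_{t\in C}\tau(t,J_t)=2E\sum_{t\in J}\tau(t,J)\le8\eta|C|.$$

Fix a colouring for which the sum is at most $8\eta|C|$. Delete the points with $\tau(t,J_t)>1/2$, of which there are at most $\epsilon|C|$.

By (13), each remaining $\psi_t$ has conditional covariance at least $\mathrm I/4$, given $\mathcal G_l$ and the other vectors of its colour. Removing the deleted points from the conditioning can only increase this covariance. Treating every residue class in this way gives $B=2b$ classes. □

*Proof of Theorem 2.* **Part (a).** If $\sum\kappa_j^2<\infty$, then $\lim v_n>0$. Hence $\varphi_{d+1}$ has a Lebesgue density given the past, and $\sigma=0$ by Lemma 1. Otherwise the past determines every $\varphi_b$, and $\sigma=1$. Corollary 1 applies in both cases.

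**Part (c) and the first claim of (b).** Lemma 4 gives $\rho_l\to0$. Fix $\epsilon>0$, and let $T'$ be the set that remains in Lemma 5. For $t\in T'$, let $\mathcal A_t$ be generated by $\mathcal G_l$, by $e_1,\dots,e_l$, and by the pairs $(\varphi_s,e_s)$ with $s<t$ in the class of $t$. All estimates are $\mathcal A_t$-measurable.

Given $\mathcal A_t$, the regressor $\varphi_t$ has a Gaussian density $p_t$ with covariance at least $\Gamma/4$, and $e_t$ is independent of it. Put

$$H_f(\varphi)=E\big(F(\varphi,e_0)-f(\varphi)\big)^2,\qquad \bar p_l=\frac1m\sum_{t\in T'}p_t.$$

Then $E[h_t(\hat f)\mid\mathcal A_t]=\int H_{\hat f}\,p_t$. Also $\overline V(\hat f)=\int H_{\hat f}\,p$, where $p$ is the density of $\mu$. Lemma 2 gives

$$\max_i\Big|V'(\hat f_i)-\int H_{\hat f_i}\,\bar p_l\Big|\le\epsilon+o(1). \tag{14}$$

Let $g$ run through a countable dense family of continuous, compactly supported functions with values in $[0,1]$. Lemma 2, applied to $g(\varphi_t)-\int gp_t$, and the ergodic theorem give

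$$\int g\,(p-\bar p_l)\le\epsilon+o(1). \tag{15}$$

For a balanced split, (14) and (15) hold with probability one. In case (c), every subsequence has a further subsequence along which they do, and this suffices for convergence in probability.

The functions $\bar p_l$ are bounded and Lipschitz, with constants that depend only on $\Gamma$. By the Arzelà–Ascoli theorem, every subsequence has a locally uniform limit point $p^*$. By (15), $\int(p-p^*)^+\le\epsilon$. Dominated convergence now gives

$$\limsup_l\int(p-\bar p_l)^+\le\epsilon.$$

Since $\int\bar p_l\le1$, the same bound holds for $(\bar p_l-p)^+$. As $0\le H_f\le1$, (14) yields $\limsup\Delta_l\le2\epsilon$. Finally let $\epsilon\to0$.

**The second claim of (b).** Suppose (8) fails. By (7) and the Cauchy–Schwarz inequality, there is a $c>0$ such that $v_l\le e^{-cl}$ for infinitely many $l$. For these $l$, extrapolate the input by setting $\hat u_t=u_t$ for $t\le l$ and $a_l(\lambda)\hat u_t=0$ for $t>l$.

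The error $u_t-\hat u_t$ is the response of $1/a_l$, started from rest, to variables of variance $v_l$. The coefficients of $1/a_l$ are bounded in absolute value by those of $(1-\lambda)^{-l}$. Hence, for a small enough $\delta>0$,

$$\|u_{l+j}-\hat u_{l+j}\|_{L^2}\le\binom{l+j}{j}v_l^{1/2}\le e^{-cl/4},\qquad 0\le j\le\delta l.$$

Let $\hat g(\varphi)=1$ if the first component of $\varphi$ is within $e^{-cl/8}$ of one of these $\hat u_{l+j}$, and $\hat g(\varphi)=0$ otherwise. Then $\int\hat g\,d\mu\le(\delta l+1)e^{-cl/8}\to0$. By Chebyshev's inequality, $E\hat g(\varphi_t)\ge1-e^{-cl/4}$ for $l<t\le l+\delta l$.

In a balanced split these times make up a fraction of $T$ that is bounded away from zero. Lemma 3 shows that the split is not reliable. □

## 5 Exponentially Forgetting Data

We finally ask what must be assumed about the model set if the data are known only to be exponentially forgetting. In the sense of [3, 4], this means that for $s\le t$ there is an approximation $z_t^s$ that is independent of the data and the approximations up to time $s$. It satisfies $z_t^t=0$, and $E\|z_t-z_t^s\|^4$ decays exponentially in $t-s$.

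Let the input take values in a compact set $\mathcal U\subset R^d$, and let $\varphi_t=u_{t-1}$. Models $f_1,f_2,\dots$ form an *independent sequence* if there are levels $a<b$ with the following property. For every $s\in\{0,1\}^{\mathbb N}$, some $u\in\mathcal U$ satisfies $f_j(u)\le a$ whenever $s_j=0$, and $f_j(u)\ge b$ whenever $s_j=1$.

A model set with finite $\epsilon$-nets contains no independent sequence. The converse is false, as the continuous increasing functions on an interval show.

**Theorem 3.** *Let $\mathcal M$ be a set of continuous functions from $\mathcal U$ to $[0,1]$, and fix any split. The following are equivalent.*

1. *$\mathcal M$ contains no independent sequence.*
2. *For all data satisfying D, $\ \sup_{f\in\mathcal M}\big|l^{-1}\sum_{t=1}^lh_t(f)-\overline V(f)\big|\to0$ with probability one.*
3. *For all exponentially forgetting data satisfying D, and all estimates with values in $\mathcal M$, $\ V'(\hat f)-\overline V(\hat f)\to0$ in probability.*

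*Proof.* We use van Handel's theorem [11, Theorem 1.3]. It concerns a uniformly bounded class of measurable functions on a standard Borel space that has a countable subset which is dense under pointwise convergence. If the class has no independent sequence, then for every $\mu$ and $\epsilon>0$ it is covered by finitely many brackets $[f^-,f^+]$ with $\int(f^+-f^-)\,d\mu\le\epsilon$.

A set of continuous functions on $\mathcal U$ has such a countable subset, and the brackets may be taken with values in $[0,1]$. Each bracket gives the bounds $h_t(f^-)\pm2(f^+-f^-)(\varphi_t)$ for the loss. Applying the ergodic theorem to these finitely many bounds shows that 1 implies 2. By stationarity, 2 implies 3.

Now suppose $(f_j)$ is an independent sequence in $\mathcal M$. We use a Cantor construction of the kind that is standard for such sequences. Let $K_*$ be the compact set on which no $f_j$ takes a value in $(a,b)$. Recording which $f_j$ are at least $b$ defines a continuous map $\pi$ of $K_*$ onto $\{0,1\}^{\mathbb N}$.

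Call a closed set $K\subset K_*$ *rich* if $\pi(K)$ has non-empty interior. A rich set has rich subsets of arbitrarily small diameter, because a finite union of closed nowhere dense sets is nowhere dense. Also, if $K$ is rich, then $K\cap\{f_j\le a\}$ and $K\cap\{f_j\ge b\}$ are rich for all large $j$.

By induction we obtain indices $j_n$ and nested rich sets $K_{s_1\dots s_n}$ of diameter at most $2^{-n}$. On such a set, $f_{j_n}\le a$ if $s_n=0$, and $f_{j_n}\ge b$ if $s_n=1$. Let $\theta(s)$ be the point of $\bigcap_nK_{s_1\dots s_n}$.

Let $(e_t)$ be Gaussian white noise, and define

$$s_n(t)=1\{e_t+\dots+e_{t-n+1}>0\},\qquad u_t=\theta(s(t)),\qquad y_t=0.$$

These data satisfy D. Replacing the digits of $s(t)$ after the $n$-th by zeros changes $u_t$ by at most $2^{-n}$, and leaves a function of $e_{t-n+1},\dots,e_t$. Hence the data are exponentially forgetting.

Take $n=m^2$ and $\hat f=f_{j_n}$. The sum that defines $s_n(t)$ has standard deviation of order $m$. Its largest change over $m$ steps is of order $\sqrt m$ in probability. So this digit is constant during validation, with probability tending to one.

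Each of the events $V'(\hat f)\le a^2$ and $V'(\hat f)\ge b^2$ therefore has probability tending to $1/2$. Since $\overline V(\hat f)$ is not random, 3 fails. □

## 6 Conclusions

For stationary ergodic data, a bounded output and a fixed regressor, separate validation is reliable for all estimates and all splits exactly when $\sigma=0$. With a regressor of finite memory, noise that gives each observation a conditional density is enough, however slowly the system forgets. Exponential forgetting is neither necessary nor sufficient.

For the equal split we have exact conditions for Markov data with a regressor of finite memory, and for non-linear FIR systems whose Gaussian input has a spectral density. For other processes we have shown only that $\sigma=0$ is sufficient for this split. The results give no convergence rates, and they do not cover the non-stationary data that [3] allows.
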